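# Spectrum Aware Sketched Mean Estimation: Minimax Error for Balanced Clients in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbiased distributed mean estimation in which each of $n$ clients uses shared randomness to send $k$ non-adaptive linear measurements of a vector in $\mathbb R^d$. Rand-$k$-Spatial and Rand-Proj-Spatial describe the clients by a single correlation number. We show that the optimal error depends on the whole spectrum $\lambda_1,\dots,\lambda_{n-1}$ of the client covariance.

Let $\mu$ be the squared norm of the mean. We consider inputs with balanced ridge leverage scores, and let $d\to\infty$ with $n$ and $k/d$ fixed. We determine the minimax mean squared error (MSE) over all sketches and all unbiased decoders, up to an additive $\mu d/(nk)$. For $nk\le d$, the result gives
$$\mathrm{MSE}+\mu\;\asymp\;\frac{d}{nk}\Big(\mu+\sum_l\min\{\lambda_l,\mu\}\Big).$$
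The upper bound comes from a new estimator, Rand-Proj-Spectral, which can beat Rand-Proj-Spatial by a factor of order $n$. For $nk\le d$, we also show that not knowing the spectrum multiplies $\mathrm{MSE}+\mu$ by $\ln n+O(1)$ in the worst case. The matching lower bounds and the comparison assume that $n$ is the order of a Hadamard matrix, such as a power of two.

## 1 Introduction

In distributed optimization and Federated Learning (FL), a server repeatedly averages high-dimensional vectors held by its clients. Uploading these vectors is expensive, which leads to the problem of *distributed mean estimation* (DME). Client $i$ holds $x_i\in\mathbb R^d$ and may send only $k\ll d$ numbers. The server must estimate $\bar x=\frac1n\sum_i x_i$.

Client vectors are usually related, and the server can use this. Rand-$k$-Spatial [2] does so for coordinate sampling. Jiang, Sharma and Joshi [1] improved on it with Rand-Proj-Spatial, which jointly decodes independent random projections. They asked whether their estimator is optimal among non-adaptive estimators when correlation information is available.

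Write $\mu=\|\bar x\|^2$ and $\sigma^2=\frac1n\sum_i\|x_i-\bar x\|^2$, and suppose $nk\le d$. There are two extreme ways to spend the budget.

- If the clients measure mutually orthogonal random subspaces, as in Perm$K$ [4], the server covers $nk$ dimensions but pays for all the heterogeneity. The MSE is $\frac{d}{nk}(\mu+\sigma^2)-\mu$.
- If they all measure the same random subspace, the heterogeneity cancels but the server covers only $k$ dimensions. The MSE is $\frac dk\mu-\mu$.

When $\mu\ll\sigma^2$, as for heterogeneous gradients near a stationary point, both choices are costly. Yet heterogeneity may have structure. The clients may form a few clusters, or their covariance may have a decaying spectrum. A single correlation number cannot describe this, so we ask:

> *How small can the error be for a given correlation structure, and can it be reached without knowing that structure?*

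The answer lies between the two extremes. A subspace that is measured $m$ times over lets the server cancel about $m$ leading directions of heterogeneity, but it can have dimension only $nk/m$. We show that optimizing this trade-off is essentially the best that any linear sketch can do.

As in [1], our estimators are *unbiased* and *non-adaptive*. We also let the clients share randomness with each other, which Rand-Proj-Spatial does not need. Our minimax statements concern inputs with balanced leverage (Section 3) and the limit $d\to\infty$ with $n$ and $k/d$ fixed. Their lower bounds take $n$ to be a Hadamard order.

Our contributions are the following.

1. We propose Rand-Proj-Spectral, which is unbiased on every input. For long enough messages, we bound its error on every input at finite $d$ (Theorem 4.2). Its decoder is given no correlation information.
2. We prove a lower bound for all linear sketches and all unbiased decoders, including nonlinear ones (Theorem 4.3). For every spectrum, this determines the minimax MSE up to an additive $\mu d/(nk)$ (Theorem 4.4).
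3. For $nk\le d$, we show that the price of an unknown spectrum lies between $H_n$ and $H_n+35$, where $H_n=\sum_{r\le n}1/r$ (Theorem 4.5).
4. We extend the lower bound, up to a constant, to arbitrary unbiased one-round schemes that send bits (Theorem 4.6). We also show that Rand-Proj-Spatial and Perm$K$ can be suboptimal by a factor of order $n$ (Section 5).

## 2 Related Work

**Sparsification and Sketching.** Rand-$k$ [3] ignores correlation. The estimators of [1, 2] use its average level. Perm$K$ [4] coordinates the clients' samples and is analyzed through an inequality that involves only $\mu$ and $\sigma^2$. A sketch common to all clients is used in [5]. Corollary 5.1 limits every guarantee for linear sketches that is linear in $\mu$ and $\sigma^2$.

**Distributed Mean Estimation (DME).** Minimax rates for bounded vectors under a bit budget appear in [6]. The quantizers of [7, 8, 9] improve when a scalar measure of dissimilarity is small. Low-dimensional structure across clients is examined empirically in [10], and [11] recovers a whole low-rank matrix from independent sketches of its columns. We know of no earlier result that optimizes over all joint sketch designs for the mean as a function of the spectrum.

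**Sketching and Ridge Regularization.** Ridge leverage scores and their maximum come from kernel approximation [12, 13]. It is known that a single sketch acts like ridge regularization [14, 15], and that this is exact for determinantal sampling [16]. Lemma A.1 is a one-sided, finite-size version for separately sketched clients. Its leave-one-out recursion is in the spirit of Tse and Hanly [17]. Our lower bound starts from the trace identity behind the user capacity of CDMA [18], and adds a symmetry that exchanges the mean with each direction of heterogeneity.

## 3 Preliminaries

**Notation.** Throughout, $n\ge2$ and $k\le d$. Let $X=[x_1,\dots,x_n]$ and $\Sigma=X^\top X$, and let $\operatorname{vec}X$ stack the columns of $X$. The client covariance is $C=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. We write $\mu_X=\|\bar x\|^2$ and $\sigma_X^2=\operatorname{tr}C$. The total budget per coordinate is $B=nk/d$.

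We call $n$ a *Hadamard order* if $\{\pm1\}^n$ contains $n$ orthogonal vectors. For $\varepsilon\in(0,1/4]$, an integer is *$\varepsilon$-large* if it is at least $C_0\varepsilon^{-2}(n+\log d)$, where $C_0$ is a sufficiently large absolute constant. The *high-dimensional limit* means that $d\to\infty$ and $nk/d\to B\in(0,n]$, with everything else fixed.

**Problem Setup.** A *sketching scheme* draws $G_1,\dots,G_n\in\mathbb R^{k\times d}$ from any joint law that does not depend on $X$. Client $i$ sends $G_ix_i$. The server outputs a measurable function $\hat x$ of the messages and of all the scheme's randomness. We require $\mathbb E\hat x=\bar x$ for every $X$.

**Error Metric.** The error is $\mathrm{MSE}(X)=\mathbb E\|\hat x-\bar x\|^2=\mathbb E\|\hat x\|^2-\mu_X$.

**Measuring Correlation.** Fix $\mu>0$ and $\lambda\in[0,\infty)^{n-1}$. For $t\in(0,\infty]$, define
$$N(t)=\sum_{l=1}^{n-1}\frac{\lambda_l}{\lambda_l+t},\qquad \psi(t)=\frac{\mu}{\mu+t},\qquad L_X(t)=n\max_i\big[\Sigma(\Sigma+ntI)^{-1}\big]_{ii}.$$
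All three vanish at $t=\infty$. The diagonal entries in $L_X$ are the clients' ridge leverage scores. Our input class is
$$\mathcal X(\mu,\lambda)=\{X:\ \mu_X\le\mu,\ \ L_X(t)\le N(t)+\psi(t)\ \text{ for all }t>0\}.$$
We write $\mathrm{MSE}^*$ for the infimum over sketching schemes of $\sup_{X\in\mathcal X(\mu,\lambda)}\mathrm{MSE}(X)$.

To interpret the class, suppose that $\mu_X=\mu$ and that $C$ has spectrum $\lambda$. The leverage scores sum to
$$\operatorname{tr}\big[(C+\bar x\bar x^\top)(C+\bar x\bar x^\top+tI)^{-1}\big]\le N(t)+\psi(t).$$
Hence $X\in\mathcal X(\mu,\lambda)$ whenever $X$ is *balanced*, meaning that all clients have equal scores for every $t$. This holds, for instance, if $\Sigma$ is invariant under a transitive group of client permutations.

**Remark 3.1.** Some condition on leverage is needed. Let $x_1=\theta+(n-1)w$ and $x_i=\theta-w$ for $i>1$, where $\theta\sim\mathcal N(0,\mu I/d)$ and $w\sim\mathcal N(0,\Lambda I/d)$ are independent. Then $\bar x=\theta$ and $C$ has rank one.

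Outside the row space of $G_1$, the server learns at most $\theta-w$. So the posterior mean satisfies $\mathbb E\|\hat\theta\|^2\le\mu(\frac kd+\frac{\mu}{\mu+\Lambda})$. Unbiasedness gives $\mathbb E\langle\hat x,\hat\theta\rangle=\mu$, and Cauchy–Schwarz gives $\mathbb E\|\hat x\|^2\ge\mu/(\frac kd+\frac{\mu}{\mu+\Lambda})$. As $\Lambda\to\infty$, nothing improves on the common sketch.

## 4 The Rand-Proj-Spectral Family Estimator

**Encoding.** Choose a pilot size $k_0\ge1$ and *levels* $(d_s,k_s)$ for $s=1,\dots,S$. We require $1\le k_s\le d_s$, $\sum_s d_s\le d$ and $\sum_{s\ge0}k_s\le k$. Draw the following independently:

- a common standard Gaussian matrix $P\in\mathbb R^{k_0\times d}$;
- a common Haar orthogonal matrix, with disjoint blocks of rows $U_s\in\mathbb R^{d_s\times d}$;
- a standard Gaussian matrix $R_{i,s}\in\mathbb R^{k_s\times d_s}$ for each client and level.

Client $i$ sends $Px_i$ and $\tilde G_ix_i$ in one message, where $\tilde G_i$ stacks the matrices $R_{i,s}U_s$. Level $s$ covers a fraction $\alpha_s=d_s/d$ of the space with *multiplicity* $m_s=nk_s/d_s$.

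**Decoding.** Let $\mathbf G=\operatorname{diag}(\tilde G_1,\dots,\tilde G_n)$. For a fixed positive definite $\Gamma\in\mathbb R^{n\times n}$, define $J$ and $Q$ by
$$J(\Gamma)=\mathbf G^\top\big(\mathbf G(\Gamma\otimes I_d)\mathbf G^\top\big)^{-1}\mathbf G,\qquad \mathbb E J(\Gamma)=Q(\Gamma)\otimes I_d.\tag{1}$$
The expectation has this form by rotation invariance. The server estimates the Gram matrix from the pilot and outputs $\hat x$, where
$$\hat\Sigma=\frac{(PX)^\top PX}{k_0},\qquad \Gamma=\hat\Sigma+\frac{\operatorname{tr}\hat\Sigma}{d^2}I,\qquad \hat x=\Big(\tfrac1n\mathbf 1^\top Q(\Gamma)^{-1}\otimes I_d\Big)J(\Gamma)\operatorname{vec}X.\tag{2}$$
If $\hat\Sigma=0$, it outputs $0$. The matrix $Q(\Gamma)^{-1}$ takes the place of the normalizing scalar $\bar\beta$ of [1].

**Lemma 4.1 (Recovering Rand-Proj-Spatial).** *Use one level with $d_1=d$, drop the pilot, and set $\Gamma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho<1$. Then (2) is Rand-Proj-Spatial with Haar projections and transformation $T(m)=1+\rho(m-1)$.*

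Appendix A.8 contains the proof. The next result makes no assumption on the input.

**Theorem 4.2 (MSE on Arbitrary Inputs).** *Rand-Proj-Spectral is unbiased for every $X$. Suppose that $k_0,\dots,k_S$ are $\varepsilon$-large. Let $t_1,\dots,t_S\in(0,\infty]$, not all infinite, satisfy $L_X(t_s)\le(1-\varepsilon)m_s$. Then, with $\zeta=\|X\|_F^2/d$,*
$$\mathrm{MSE}(X)+\mu_X\le(1+\varepsilon)\Big(\sum_{s=1}^S\frac{\alpha_s}{\mu_X+t_s+\zeta}\Big)^{-1}+\zeta.$$

We prove this in Appendices A.1 and A.2. A single level with $m\approx L_X(t)\ge B$ has $\alpha\approx B/m$, so the bound is about $(\mu_X+t)L_X(t)/B$. It remains to choose the levels.

### 4.1 Case I: Known Spectrum

Informally, spending $N(t)$ measurements on a dimension recovers a fraction $\psi(t)$ of the mean there. Allowing $t$ to vary across dimensions leads to
$$F(B)=\sup\Big\{\int\psi\,d\nu:\ \int N\,d\nu\le B\Big\},\qquad V(B)=\frac{\mu}{F(B)}-\mu,\tag{3}$$
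where $\nu$ ranges over probability measures on $(0,\infty]$. No scheme does better than this allocation.

**Theorem 4.3 (Lower Bound for All Linear Sketches).** *Let $n$ be a Hadamard order and let $k$ be $\varepsilon$-large. Every sketching scheme satisfies*
$$\sup_{X\in\mathcal X(\mu,\lambda)}\mathrm{MSE}(X)+\mu\ \ge\ \frac{(1-\varepsilon)\mu}{\min\{B,F(B)\}}.$$
*The supremum may be restricted to inputs with $\sigma_X^2\le\sum_l\lambda_l$.*

The proof is in Appendix A.3. For a closed form, define
$$\Phi=\inf_{t>0}\ (\mu+t)\sum_l\frac{\lambda_l}{\lambda_l+t}.$$
Each term $(\mu+t)\lambda_l/(\lambda_l+t)$ is at least $\min\{\lambda_l,\mu\}$, and at $t=\mu$ it is at most twice that. Therefore
$$\sum_l\min\{\lambda_l,\mu\}\le\Phi\le2\sum_l\min\{\lambda_l,\mu\}.\tag{4}$$
Since $\Phi\psi\le\mu N$, we also have
$$V(B)+\mu\ge\Phi/B.\tag{5}$$
Equality holds in (5) if the infimum defining $\Phi$ is approached at points with $N(t)\ge B$. In that case, put mass $B/N(t)$ at $t$ and the rest at $\infty$.

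**Theorem 4.4 (Minimax MSE).** *Let $n$ be a Hadamard order. For every $\mu$ and $\lambda$, in the high-dimensional limit,*
$$V(B)\le\liminf\mathrm{MSE}^*\le\limsup\mathrm{MSE}^*\le V(B)+\frac\mu B.$$
*If $B>1$, then also $\limsup\mathrm{MSE}^*\le V(B-1)$. If $B\le1$, then*
$$\frac{\max\{\Phi,\mu\}}{B}\le\liminf\mathrm{MSE}^*+\mu\le\limsup\mathrm{MSE}^*+\mu\le\frac{(\sqrt\Phi+\sqrt\mu)^2}{B}.\tag{6}$$
*The upper bounds hold for every $n$ and are obtained with Rand-Proj-Spectral.*

Appendix A.4 gives the proof. The two ends of (6) differ by a factor of at most $4$, and their ratio tends to $1$ as $\Phi/\mu$ tends to $0$ or $\infty$. By (4), a direction of heterogeneity costs about the smaller of its own energy and the energy of the mean. Taking $\lambda=0$ shows that the value $(\frac d{nk}-1)\mu$, obtained in [1] for identical clients and full-rank sketches, is asymptotically optimal.

### 4.2 Case II: Unknown Spectrum

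The decoder (2) never uses $\mu$ or $\lambda$, but the best levels depend on them. Consider a sequence of schemes, one for each $d$, that does not depend on $(\mu,\lambda)$. Define its *price* as
$$\sup_{\mu,\lambda}\ \limsup_{d\to\infty}\ \frac{\sup_{X\in\mathcal X(\mu,\lambda)}\mathrm{MSE}(X)+\mu}{\mathrm{MSE}^*+\mu}.$$

The configuration Rand-Proj-Spectral(Harmonic) has one level of each multiplicity $m=1,\dots,n$. The fraction of the space with multiplicity at least $m$ is
$$\omega(m)=\frac{B}{H_n+35}\Big(\frac1m+\frac{13}{m^{3/2}}\Big).\tag{7}$$

**Theorem 4.5 (Price of an Unknown Spectrum).** *Let $n$ be a Hadamard order and $B\le1$. In the high-dimensional limit, every sequence of sketching schemes has price at least $H_n$. Rand-Proj-Spectral(Harmonic) has price at most $H_n+35$.*

We prove this in Appendix A.5.

### 4.3 Incorporating Quantization and Adaptive Encoders

The same spectral quantity limits nonlinear encoders, including quantizers and data-dependent sparsifiers.

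**Theorem 4.6 (Lower Bound in Bits).** *Let $n$ be a Hadamard order and $d\ge64n$. Suppose that each client sends $b\ge1$ bits, computed arbitrarily from its own vector and shared randomness. If $\hat x$ is unbiased, then*
$$\sup_{X\in\mathcal X(\mu,\lambda)}\mathrm{MSE}(X)+\mu\ge\frac{d}{512\,nb}\max\{\Phi,\mu\}.$$

The proof is in Appendix A.6.

## 5 Comparison with Existing Estimators

**Corollary 5.1 (Limit of Scalar Correlation).** *Let $n$ be a Hadamard order and let $k$ be $\varepsilon$-large. Suppose a sketching scheme satisfies $\mathrm{MSE}(X)\le c_1\sigma_X^2+c_2\mu_X$ for all $X$, with $c_1,c_2\ge0$. Then, for all $\sigma^2\ge0$ and $\mu>0$,*
$$c_1\sigma^2+c_2\mu+\mu\ge\frac{1-\varepsilon}{B}\min\{\sigma^2,(n-1)\mu\}.$$
*Rand-$k$, Rand-$k$-Spatial, Rand-Proj-Spatial (SRHT or Haar, with any fixed transformation), Perm$K$ and the common random projection all have MSE exactly of the form $c_1\sigma_X^2+c_2\mu_X$.*

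Appendix A.7 contains the proof. For the listed estimators, the bound therefore applies at every input with $\mu_X>0$. The table compares $B(\mathrm{MSE}+\mu)$ in the high-dimensional limit with $B\le1$.

| Input | Estimators in Corollary 5.1 | Rand-Proj-Spectral |
|---|---|---|
| $r<n$ equal-size groups of identical clients, $\sigma^2\ge n\mu$ | $\ge(n-1)\mu$ | $\le r\mu$ |
| Balanced, $\lambda_l=l^{-2}$, $\mu=1/n$ | $\ge1/2$ | $O(n^{-1/2})$ |

In the first row, $\Sigma(\Sigma+ntI)^{-1}$ is dominated by the projection onto the span of the group indicators. Thus $L_X(t)\le r$ for all $t$, and we apply Theorem 4.2 with one level, $m\downarrow r$ and $t\downarrow0$. The second row follows from (4) and (6).

With two groups, the gain is a factor of at least $(n-1)/2$. So the optimality question of [1] has a negative answer when the spectrum is the available correlation information and the clients share randomness.

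## 6 Limitations

**1) Regime.** Theorem 4.2 needs $k\gg n+\log d$, and Theorems 4.4 and 4.5 are asymptotic. The minimax lower bounds need a Hadamard order $n$. For unbalanced inputs, Theorem 4.2 still applies, but we do not claim that it is optimal.

**2) Computation and Randomness.** Decoding solves a linear system of size up to $nk$. Exact unbiasedness also needs the exact expectation $Q(\Gamma)$. We assume unlimited shared randomness and exact real messages, and we report no experiments.

## 7 Conclusion

For balanced clients in high dimension, the error of unbiased sketched mean estimation is governed by the spectrum of the client covariance. Independent projections inside shared random subspaces attain the minimax value up to an additive $\mu d/(nk)$. When $nk\le d$, adapting to an unknown spectrum costs a factor $\ln n+O(1)$. Both conclusions hold for Hadamard orders $n$. It remains open how much interaction can help, and whether fast transforms achieve the same bounds.

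## Appendix A: All Proof Details

We use the following bound [19, Theorem II.13]. Let $p\ge q$ and consider a standard Gaussian $p\times q$ matrix. Each of the events $s_{\max}>\sqrt p+\sqrt q+u$ and $s_{\min}<\sqrt p-\sqrt q-u$ has probability at most $e^{-u^2/2}$.

### A.1 Independent Gaussian sketches dominate ridge regularization

Let $Q_{D,\kappa}(\Gamma)$ denote the matrix $Q$ in (1) when the clients use independent standard Gaussian $\kappa\times D$ sketches on $\mathbb R^D$.

**Lemma A.1.** *Let $\Gamma\succ0$, $\tau>0$ and $\eta\in(0,1)$. Let $j\ge0$ be an integer with $j+3\le\kappa\le D$, and put $p=(\kappa-j-2)/D$. Suppose that*
$$\max_i[\Gamma(\Gamma+\tau I)^{-1}]_{ii}\le(1-\eta)p\qquad\text{and}\qquad\tau\ge(1-\eta)^j\operatorname{tr}\Gamma/p.$$
*Then $Q_{D,\kappa}(\Gamma)\succeq(\Gamma+\tau I)^{-1}$.*

*Proof.* Let $Y\in\mathbb R^{D\times n}$ have independent $\mathcal N(0,\Gamma)$ rows, and sketch its $i$th column with a Gaussian matrix $R_i$. By Gaussian conditioning, the posterior mean of any one row has error covariance
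$$\Omega_{D,\kappa}=\Gamma-\Gamma Q_{D,\kappa}(\Gamma)\Gamma\preceq\Gamma,$$
averaged over the sketches.

**One step.** We claim that, for $3\le\kappa\le D$ and $\beta>0$,
$$\beta\ge\frac{D-1}{\kappa-2}\max_i[\Omega_{D-1,\kappa-1}]_{ii}\quad\Longrightarrow\quad\Omega_{D,\kappa}\preceq\beta\Gamma(\Gamma+\beta I)^{-1}.\tag{8}$$
Multiply $R_i$ on the left by an orthogonal matrix that depends only on its first column, to bring it to the form
$$\begin{pmatrix}\chi_i&g_i^\top\\0&R_i'\end{pmatrix}.$$
Here $\chi_i^2$ is chi-squared with $\kappa$ degrees of freedom, $g_i$ and $R_i'$ are standard Gaussian, and all of them are independent.

Let $y_i'$ be column $i$ of $Y$ without its first entry. Let $\hat y_i'$ be its posterior mean given all the pairs $(R_l',R_l'y_l')$. From the top row of each sketch, the server can compute
$$Y_{1i}+\xi_i,\qquad \xi_i=\langle g_i,y_i'-\hat y_i'\rangle/\chi_i.$$
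The vector $\xi$ is centered and independent of the first row of $Y$. Its entries are uncorrelated, because the $g_i$ are independent and centered. Since $\mathbb E\chi_i^{-2}=1/(\kappa-2)$,
$$\mathbb E\xi_i^2=\frac{D-1}{\kappa-2}[\Omega_{D-1,\kappa-1}]_{ii}\le\beta.$$
Applying $\Gamma(\Gamma+\beta I)^{-1}$ to $(Y_{1i}+\xi_i)_i$ therefore estimates the first row with error covariance at most
$$(\beta^2\Gamma+\beta\Gamma^2)(\Gamma+\beta I)^{-2}=\beta\Gamma(\Gamma+\beta I)^{-1}.$$
The posterior mean is at least as good in the semidefinite order. This proves (8).

**Iteration.** For $h=0,\dots,j$, set
$$(D_h,\kappa_h)=(D-j+h,\ \kappa-j+h),\qquad \beta_h=\max\{\tau,(1-\eta)^h\operatorname{tr}\Gamma/p\}.$$
Then $(D_h-1)/(\kappa_h-2)\le1/p$. We show by induction that $\Omega_{D_h,\kappa_h}\preceq\beta_h\Gamma(\Gamma+\beta_hI)^{-1}$.

For $h=0$, use (8) and $\Omega\preceq\Gamma$. If the claim holds at $h$, then $\beta_h\ge\tau$ gives
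$$[\Omega_{D_h,\kappa_h}]_{ii}\le\beta_h(1-\eta)p\le p\beta_{h+1},$$
so (8) gives the claim at $h+1$.

Finally, $\beta_j=\tau$ and $\tau\Gamma(\Gamma+\tau I)^{-1}=\Gamma-\Gamma(\Gamma+\tau I)^{-1}\Gamma$. Comparing with the definition of $\Omega_{D,\kappa}$ finishes the proof. ∎

### A.2 Proof of Theorem 4.2

The case $X=0$ is trivial, so assume $X\ne0$. Then $\hat\Sigma\ne0$ almost surely.

By (1), $Q(\Gamma)$ is decreasing in $\Gamma$ and homogeneous of degree $-1$. Also $Q(I)=(\sum_{s\ge1}k_s/d)I$, so $Q(\Gamma)\succ0$. Hence
$$v(\Gamma)=\mathbf 1^\top Q(\Gamma)^{-1}\mathbf 1/n^2$$
is increasing and homogeneous of degree $1$, with $v(I)\le d$. The levels are mutually orthogonal and $\mathbb E U_s^\top U_s=\alpha_sI$, so
$$Q(\Gamma)=\sum_s\alpha_sQ_{d_s,k_s}(\Gamma).\tag{9}$$

**Conditional moments.** Condition on the pilot and put $u=Q(\Gamma)^{-1}\mathbf 1/n$. Then $\mathbb E[\hat x\mid P]=XQ(\Gamma)u=\bar x$.

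By rotation invariance, $\mathbb E[J(uu^\top\otimes I)J\mid P]=\Xi\otimes I$ for some $\Xi\succeq0$. Thus $\mathbb E[\|\hat x\|^2\mid P]=\operatorname{tr}(\Xi\Sigma)$. The identity $J(\Gamma\otimes I)J=J$ gives $\operatorname{tr}(\Xi\Gamma)=u^\top Q(\Gamma)u=v(\Gamma)$. Therefore
$$\Sigma\preceq c\,\Gamma\quad\Longrightarrow\quad\mathbb E[\|\hat x\|^2\mid P]\le c\,v(\Gamma).\tag{10}$$
We can always take $c=d^2\operatorname{tr}\Sigma/\operatorname{tr}\hat\Sigma$, and $\Gamma\preceq2(\operatorname{tr}\hat\Sigma)I$. So the conditional second moment never exceeds $2d^3\operatorname{tr}\Sigma$. In particular, $\hat x$ is integrable and unbiased.

**The pilot.** Let $\eta=\varepsilon/4$ and $\Sigma'=\Sigma+d^{-2}(\operatorname{tr}\Sigma)I$. Since $k_0$ is $\varepsilon$-large, the singular value bound gives
$$(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$$
except with probability $d^{-4}/2$. On this event, $\Sigma\preceq\Gamma/(1-\eta)$ and $\Gamma\preceq(1+\eta)\Sigma'$. Using (10) there and the crude bound elsewhere,
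$$\mathbb E\|\hat x\|^2\le(1+\varepsilon)v(\Sigma')+\zeta.\tag{11}$$

**Computing the MSE.** Fix $s$ with $t_s<\infty$. We apply Lemma A.1 to $\Sigma'$ with
$$D=d_s,\qquad\kappa=k_s,\qquad j=\lfloor\eta\kappa\rfloor-2,\qquad\tau=n(t_s+\zeta/2).$$
Here $p\ge(1-\eta)\kappa/D\ge1/d$. The scalar inequality $\frac{x+\delta}{x+\delta+\tau}\le\frac{x}{x+\tau}+\frac\delta\tau$ gives
$$[\Sigma'(\Sigma'+\tau I)^{-1}]_{ii}\le\frac{L_X(t_s)}n+\frac2{nd}\le(1-3\eta)\frac\kappa D\le(1-\eta)p,$$
where we used $\eta\kappa\ge2$. Since $\kappa$ is $\varepsilon$-large, $(1-\eta)^j\le1/(4d^2)$. As $\operatorname{tr}\Sigma'\le2\operatorname{tr}\Sigma$, it follows that $(1-\eta)^j\operatorname{tr}\Sigma'/p\le\zeta/2\le\tau$.

Both hypotheses of the lemma hold. Together with Cauchy–Schwarz, it yields
$$Q_{d_s,k_s}(\Sigma')\succeq(\Sigma'+\tau I)^{-1}\succeq\frac{\mathbf 1\mathbf 1^\top}{\mathbf 1^\top(\Sigma'+\tau I)\mathbf 1}\succeq\frac{\mathbf 1\mathbf 1^\top}{n^2(\mu_X+t_s+\zeta)}.$$
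By (9), $Q(\Sigma')\succeq\gamma\mathbf 1\mathbf 1^\top/n^2$, where $\gamma=\sum_s\alpha_s/(\mu_X+t_s+\zeta)$. Evaluating both quadratic forms at $Q(\Sigma')^{-1}\mathbf 1/n$ gives $v(\Sigma')\ge\gamma v(\Sigma')^2$. Hence $v(\Sigma')\le1/\gamma$, and (11) completes the proof. ∎

### A.3 Proof of Theorem 4.3

**The hard inputs.** Let $h_0,\dots,h_{n-1}$ be the columns of a Hadamard matrix in uniformly random order. Let $A=[a_0,\dots,a_{n-1}]$ have independent $\mathcal N(0,I_d/d)$ columns. Put $\lambda_0=\mu$ and $\eta=\varepsilon/8$, and set
$$x_i=\frac{h_0(i)}{1+\eta}\sum_{l=0}^{n-1}\sqrt{\lambda_l}\,h_l(i)\,a_l.\tag{12}$$
By orthogonality, $\bar x=\sqrt\mu\,a_0/(1+\eta)$.

The entrywise products $z_l=h_0\circ h_l$ are orthogonal sign vectors, and $z_0=\mathbf 1$. On the event $\mathcal E=\{\|A\|_{\rm op}\le1+\eta\}$ we have
$$\Sigma\preceq\Sigma_*:=\sum_{l\ge0}\lambda_lz_lz_l^\top.$$
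Every diagonal entry of $\Sigma_*(\Sigma_*+ntI)^{-1}$ equals $(N(t)+\psi(t))/n$. The map $\Sigma\mapsto\Sigma(\Sigma+ntI)^{-1}$ is operator monotone. So, on $\mathcal E$, we have $X\in\mathcal X(\mu,\lambda)$ and $\sigma_X^2\le\sum_{l\ge1}\lambda_l$.

Let $\mathcal O$ consist of the messages, the scheme's randomness and the vectors $h_l$. Define the *recovered fraction*
$$f=\mathbb E\big\|\mathbb E[a_0\mid\mathcal O]\big\|^2.$$

**Lemma A.2.** *The supremum $M$ of the MSE over the inputs arising on $\mathcal E$ satisfies $M+\mu\ge(1-\varepsilon/2)\mu/(f+1/d)$.*

*Proof.* We may assume $M<\infty$. Write $\hat x=\|\hat x\|e$, where $e$ is an $\mathcal O$-measurable unit vector. Given $\mathcal O$, the vector $a_0$ is Gaussian with covariance at most $I/d$. Hence $\mathbb E\langle e,a_0\rangle^2\le f+1/d$. Unbiasedness and Cauchy–Schwarz give
$$\frac{\sqrt\mu}{1+\eta}\,\mathbb E[\|a_0\|^2\mathbb 1_{\mathcal E}]=\mathbb E[\langle\hat x,a_0\rangle\mathbb 1_{\mathcal E}]\le\sqrt{(M+\mu)(f+1/d)}.$$
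Since $d\ge k$ is $\varepsilon$-large, $\Pr(\mathcal E^c)\le e^{-\eta^2d/8}\le1/d$. Also $\mathbb E\|a_0\|^4\le3$, so
$$\mathbb E[\|a_0\|^2\mathbb 1_{\mathcal E}]\ge1-\sqrt{3/d}\ge1-\eta.$$
Finally, $(1-\eta)^2/(1+\eta)^2\ge1-\varepsilon/2$. ∎

**Lemma A.3.** *For every joint law of the sketches, $f\le\min\{B,F(B)\}$.*

*Proof.* Let $T_l\in\mathbb R^{nk\times d}$ stack the matrices $h_l(i)G_i$. The factors $h_0(i)/(1+\eta)$ in (12) are known given $\mathcal O$. So the messages carry the same information as $\sum_l\sqrt{\lambda_l}T_la_l$. Gaussian conditioning gives
$$f=\frac1d\,\mathbb E\operatorname{tr}(\mu T_0^\top K^\dagger T_0),\qquad K=\sum_{l\ge0}\lambda_lT_lT_l^\top.\tag{13}$$
Moreover,
$$\sum_{l\ge0}\operatorname{tr}(\lambda_lT_l^\top K^\dagger T_l)=\operatorname{rank}K\le nk.\tag{14}$$
All terms are nonnegative, so $f\le B$.

For the second bound, fix $\gamma>0$ and set
$$K'=\gamma I+\sum_{l\ge1}\lambda_lT_lT_l^\top,\qquad W=T_0^\top(K')^{-1}T_0.$$
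Write $\varphi_c(W)=\operatorname{tr}[cW(I+cW)^{-1}]$, which is increasing in $W\succeq0$. Let $\nu$ be the law of the reciprocal of a uniformly chosen eigenvalue of the random matrix $W$. This is a probability measure on $(0,\infty]$, and for every $c\ge0$,
$$\mathbb E\varphi_c(W)=d\int\frac{c}{c+t}\,d\nu(t).$$
The Woodbury identity gives
$$\frac1d\,\mathbb E\operatorname{tr}\big(\mu T_0^\top(K+\gamma I)^{-1}T_0\big)=\frac1d\,\mathbb E\varphi_\mu(W)=\int\psi\,d\nu.\tag{15}$$

We now show that $\nu$ is feasible in (3). For $l\ge1$, let $K_l=K'-\lambda_lT_lT_l^\top$. By the Woodbury identity and monotonicity,
$$\operatorname{tr}\big(\lambda_lT_l^\top(K')^{-1}T_l\big)=\varphi_{\lambda_l}(T_l^\top K_l^{-1}T_l)\ge\varphi_{\lambda_l}\big(T_l^\top(K_l+\lambda_lT_0T_0^\top)^{-1}T_l\big).$$
Exchanging $h_0$ and $h_l$ turns the last argument into $W$, and this exchange preserves the joint law. The left sides sum to $nk-\gamma\operatorname{tr}(K')^{-1}\le nk$. Taking expectations,
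$$nk\ge\sum_{l\ge1}\mathbb E\varphi_{\lambda_l}(W)=d\int N\,d\nu.$$
Thus (15) is at most $F(B)$.

The range of $T_0$ lies in that of $K$, because $\mu>0$. So the left side of (15) increases to $f$ as $\gamma\downarrow0$. ∎

To finish, note that $F(B)\ge B/n=k/d$, by placing mass $B/n$ near $t=0$ and the rest at $\infty$. Hence $f+1/d\le(1+1/k)\min\{B,F(B)\}$. Since $1/k\le\varepsilon/2$, Lemma A.2 proves the theorem. ∎

### A.4 Proof of Theorem 4.4

The function $F$ is concave, so it is continuous on $(0,\infty)$. The lower bounds follow from Theorem 4.3 with $\varepsilon=d^{-1/5}$, together with (5). For the upper bounds we first pass to the limit in Theorem 4.2.

**Lemma A.4.** *Fix finitely many $\alpha_s>0$ and $m_s\in(0,n]$ with $\sum_s\alpha_s\le1$ and $\sum_s\alpha_sm_s<B$. There is a sequence of Rand-Proj-Spectral estimators, independent of $(\mu,\lambda)$, with the following property. Whenever $t_s\in(0,\infty]$, not all infinite, satisfy $(N+\psi)(t_s)<m_s$,*
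$$\limsup_{d\to\infty}\ \sup_{X\in\mathcal X(\mu,\lambda)}\mathrm{MSE}(X)+\mu\le\frac{\mu}{\sum_s\alpha_s\psi(t_s)}.$$

*Proof.* Take $d_s=\lfloor\alpha_sd\rfloor$, $k_s=\lfloor m_sd_s/n\rfloor$, $k_0=\lceil\sqrt d\rceil$ and $\varepsilon=d^{-1/5}$. For large $d$, the budget is respected and Theorem 4.2 applies throughout the class.

Multiplying the leverage condition by $t$ and letting $t\to\infty$ gives $\max_i\|x_i\|^2\le\mu+\sum_l\lambda_l$. So $\zeta\to0$ uniformly. Uniformly on the class, we obtain
$$\mathrm{MSE}(X)\le g(\mu_X)+o(1),\qquad g(u)=\Big(\sum_s\frac{\alpha_s}{u+t_s}\Big)^{-1}-u.$$
By Cauchy–Schwarz, $g'(u)\ge(\sum_s\alpha_s)^{-1}-1\ge0$. Hence $g(\mu_X)\le g(\mu)$, which is the claim. ∎

Define $F^+(B)$ as in (3), but with the constraint $\int(N+\psi)\,d\nu\le B$. By Carathéodory's theorem, it suffices to consider finitely supported $\nu$.

Take such a $\nu$, with finite atoms $t_s$ of masses $\nu_s>0$, and let $\eta>0$. Since $0<(N+\psi)(t_s)<n$, we can choose $m_s\le n$ with
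$$(N+\psi)(t_s)<m_s\le(1+\eta)(N+\psi)(t_s).$$
Put $\alpha_s=\nu_s/(1+2\eta)$. Apply Lemma A.4, let $\eta\to0$, and optimize over $\nu$. This gives
$$\limsup\mathrm{MSE}^*+\mu\le\mu/F^+(B).\tag{16}$$

**General $B$.** Let $\nu$ be feasible for $F(B)$, with value $f$. Mix it with the point mass at $\infty$, giving $\nu$ weight $B/(B+f)$. The mixture is feasible for $F^+(B)$ and has value $fB/(B+f)$. Hence
$$1/F^+(B)\le1/F(B)+1/B.$$
For $B>1$, the bound $\psi\le1$ also gives $F^+(B)\ge F(B-1)$. With (16), these prove the first two upper bounds.

**The case $B\le1$.** We claim that
$$\inf_{t>0}(\mu+t)(N(t)+1)\le(\sqrt\Phi+\sqrt\mu)^2.\tag{17}$$
Let $\Phi'>\Phi$, choose $t_*$ with $(\mu+t_*)N(t_*)\le\Phi'$, and put $t=\min\{t_*,\sqrt{\mu\Phi'}\}$.

If $t=t_*$, then $(\mu+t)N(t)\le\Phi'$. Otherwise $tN(t)\le t_*N(t_*)\le\Phi'$, because $tN(t)$ is nondecreasing. This gives $\mu N(t)\le\sqrt{\mu\Phi'}$. In both cases $(\mu+t)N(t)\le\Phi'+\sqrt{\mu\Phi'}$. Adding $\mu+t$ and letting $\Phi'\downarrow\Phi$ proves (17).

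For any finite $t$, the measure with mass $B/(N(t)+1)\le1$ at $t$ and the rest at $\infty$ is feasible for $F^+(B)$. So (16) and (17) give the upper bound in (6). ∎

### A.5 Proof of Theorem 4.5

**Lower bound.** Fix $\theta\in(0,1)$ and let $w_l=\theta^{2l}$ for $l=1,\dots,n$. Consider $n$ classes, where class $r$ has $\mu=w_r$ and $\lambda=(w_l)_{l\ne r}$.

Relabel the Hadamard columns so that $h_l$ carries the weight $w_l$. For a given scheme, the matrix $K=\sum_lw_lT_lT_l^\top$ in (13) is then the same for all $n$ classes. By (14), their recovered fractions satisfy
$$\sum_{r=1}^nf_r\le\frac{nk}d.$$
So, for each $d$, some $r$ has $f_r\le nk/(drH_n)$. One value of $r$ occurs for infinitely many $d$. Along that subsequence, Lemma A.2 shows that the worst-case value of $\mathrm{MSE}+\mu$ on class $r$ is at least $(1-o(1))w_rrH_n/B$.

For the same class, take $t=\theta w_r$. Then $\psi(t)=1/(1+\theta)$ and $(N+\psi)(t)\le r+n\theta$. Placing mass $B/(r+n\theta)$ at $t$ and using (16),
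$$\limsup\mathrm{MSE}^*+\mu\le w_r(1+\theta)(r+n\theta)/B.$$
The price is therefore at least $H_n/((1+\theta)(1+n\theta))$. Let $\theta\to0$.

**Upper bound.** Put $c=B/(H_n+35)$ and $\alpha_m=\omega(m)-\omega(m+1)$, with the convention $\omega(n+1)=0$. Then $\sum_m\alpha_m=14c<1$. Since $13\sum_{m\ge1}m^{-3/2}<34$,
$$\sum_m m\alpha_m=\sum_m\omega(m)<B.$$
So Lemma A.4 applies to these levels.

Fix $(\mu,\lambda)$ and let $\rho=\max\{\Phi/\mu,1\}$. By (17), there is a finite $t$ with $(1+t/\mu)(N(t)+1)\le\rho+4\sqrt\rho$. Let $m=\lfloor(N+\psi)(t)\rfloor+1$, which is at most $n$. Because $(1+t/\mu)\psi(t)=1$,
$$m\le(1+t/\mu)m\le\rho+5\sqrt\rho\le6\rho.$$
In Lemma A.4, use $t$ on the levels of multiplicity at least $m$, and $\infty$ on the others. The resulting bound is
$$\frac{\mu+t}{\omega(m)}=\frac{(\mu+t)m}{c(1+13/\sqrt m)}\le\frac{\mu\rho\,(1+5/\sqrt\rho)}{c\,(1+13/\sqrt{6\rho})}\le(H_n+35)\frac{\max\{\Phi,\mu\}}B.$$
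Comparing with the lower bound in (6) finishes the proof. ∎

### A.6 Proof of Theorem 4.6

Let $r=\lfloor N(\mu)\rfloor\le n-1$. Since $N(t)$ is nonincreasing and $tN(t)$ is nondecreasing, $N(t)\ge r\psi(t)$ for all $t$. So the class contains the class whose spectrum is $r$ copies of $\mu$ followed by zeros. Also $\Phi\le2\mu N(\mu)$, which gives $(r+1)\mu\ge\frac12\max\{\Phi,\mu\}$.

Let $\mathcal G$ be the Gaussian law of $A=[a_0,\dots,a_r]$ from Appendix A.3. Draw $A$ from $\mathcal G$ conditioned on all its singular values lying in $[1/2,2]$. This event has probability at least $1/2$, because $d\ge64n$. Set
$$x_i=h_0(i)x_i',\qquad x_i'=\frac{\sqrt\mu}2\sum_{l=0}^r h_l(i)a_l.$$
As in Appendix A.3, $X\in\mathcal X(\mu,\lambda)$ and $\bar x=\sqrt\mu\,a_0/2$.

Let $\mathcal O$ consist of the $h_l$, the scheme's randomness, and the messages that each client $i$ would send on both $x_i'$ and $-x_i'$. These messages total $2nb$ bits, and $\hat x$ is $\mathcal O$-measurable. Permuting the pairs $(a_l,h_l)_{l\le r}$ preserves their law and leaves the messages unchanged. So $f=\mathbb E\|\mathbb E[a_l\mid\mathcal O]\|^2$ does not depend on $l$.

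A law with mean $Z$ has relative entropy at least $\frac d2\|Z\|_F^2$ with respect to $\mathcal G$. Therefore
$$(r+1)f\le\frac2d\Big(I(A;\mathcal O)+\mathrm{KL}(\mathrm{Law}(A)\,\|\,\mathcal G)\Big)\le\frac{2(2nb+1)\ln2}{d}\le\frac{4nb}d.$$
Unbiasedness gives $\mathbb E\langle\hat x,a_0\rangle=\frac{\sqrt\mu}{2}\mathbb E\|a_0\|^2\ge\sqrt\mu/8$. By Cauchy–Schwarz,
$$\mathbb E\|\hat x\|^2\ge\frac\mu{64f}\ge\frac{(r+1)\mu d}{256\,nb}\ge\frac{d}{512\,nb}\max\{\Phi,\mu\}.$$
The left side is at most the worst-case MSE plus $\mu$. ∎

### A.7 Proof of Corollary 5.1

Apply Theorem 4.3 with $\lambda_l=\sigma^2/(n-1)$ for all $l$. The hard inputs have $\sigma_X^2\le\sigma^2$ and $\mu_X\le\mu$, so their MSE is at most $c_1\sigma^2+c_2\mu$. By (4) and (5),
$$\mu/F(B)\ge\min\{\sigma^2,(n-1)\mu\}/B.$$
This proves the inequality.

Each listed estimator has the form $\hat x=\sum_iW_ix_i$ with exchangeable random matrices $W_i$. Their joint law is invariant under conjugation by diagonal sign matrices and by a transitive group of coordinate permutations. For SRHT, this group consists of the dyadic shifts, which only change the signs of rows of the Walsh–Hadamard matrix.

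Consequently, $\mathbb E(W_i-I/n)^\top(W_j-I/n)$ is a multiple of the identity that depends only on whether $i=j$. The MSE is then a linear combination of $\operatorname{tr}\Sigma=n(\mu_X+\sigma_X^2)$ and $\mathbf 1^\top\Sigma\mathbf 1=n^2\mu_X$. Its coefficients on $\sigma_X^2$ and $\mu_X$ are nonnegative, because the MSE is nonnegative. ∎

### A.8 Proof of Lemma 4.1

The matrix $J$ depends only on the row spaces of the $\tilde G_i$, so we may take their rows to be orthonormal. By symmetry among the clients, $Q(\Gamma)^{-1}\mathbf 1$ is a multiple of $\mathbf 1$.

Let $Z$ stack the $\tilde G_i$ vertically, and let $y$ stack the messages. Up to the normalizing scalar, (2) equals
$$Z^\top\big((1-\rho)I+\rho ZZ^\top\big)^{-1}y=\Big((1-\rho)I+\rho\sum_i\tilde G_i^\top\tilde G_i\Big)^{-1}\sum_i\tilde G_i^\top\tilde G_ix_i.$$
This is the estimator of [1] with $T(m)=1+\rho(m-1)$. ∎
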